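# A Constraint-Reduced MPC Algorithm Is Triply Exponential without Its Corrector, and Singly Exponential with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm CR-MPC of Laiu and Tits converges globally and locally q-quadratically for every value $\tau\in[0,1)$ of the parameter that limits its corrector. This includes $\tau=0$, which switches the corrector off. We ask what the corrector contributes, and find that it removes exactly two exponentials from the worst-case iteration count. For every $\tau>0$, the count on convex quadratic programs is at most singly exponential in the input size. For $\tau=0$, it is at most triply exponential, and it exceeds $2^{2^{2^p}}$ on a nondegenerate linear program with $2p+2$ variables, $4p+3$ constraints, and data and starting point of size polynomial in $p$.

## 1 Introduction

Let
$$\text{minimize } f(x):=\tfrac12x^THx+\mathbf c^Tx\quad\text{subject to } Ax\ge \mathbf b \tag{P}$$
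be a convex quadratic program, with $H\succeq0$ and $A\in\mathbb R^{m\times n}$. Constraint-reduced interior-point methods for (P) build their Newton systems from a working set of constraints. One line of such methods [16, 9, 19] grew out of the affine-scaling iteration of Tits and Zhou [17]. The corrector of Mehrotra's predictor–corrector (MPC) method [13] was added in [18] for linear programs, and by Laiu and Tits [10] for (P). These methods do not follow the central path, and their analyses give convergence without an iteration bound. (Polynomial bounds are known for path-following methods with constraint selection [14, 7].)

In Algorithm CR-MPC of [10], the primal corrector is cut down to at most $\tau$ times the length of the predictor. The analysis shows that it then does no harm, and the theorems read the same when $\tau=0$. Does the corrector provably help? The present paper shows that it does. Under the assumptions of [10], and for each constraint-selection rule considered there,

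- with any fixed $\tau>0$, the worst-case iteration count is singly exponential in the input size;
- with $\tau=0$, it is triply exponential, already for linear programs;
- with $\tau=0$ and a fixed fraction-to-the-boundary step in place of the step rule that yields quadratic convergence, it is at most doubly exponential.

We know of no earlier iteration bound for CR-MPC, and of no earlier triply exponential lower bound for a convergent interior-point method. The lower bounds of [1, 2] for path-following methods are singly exponential in the dimension, and use data of exponential size.

Several ingredients have precedents. Megiddo and Shub [12] showed that interior trajectories started near the boundary can imitate simplex paths. Escape times that compound from one stationary point to the next appear in nonconvex problems and games [6, 11, 3], in some cases with doubly exponential bounds. Our constraints use the folding construction of [5, 20]. We interleave two copies of it to obtain a long path on which no constraint keeps a negative multiplier for long; a related difficulty arises for Cunningham's pivot rule [4]. Finally, the fact that a slack with a negative multiplier must grow is central to the convergence proofs of [17, 10], and our upper bounds make it quantitative.

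Section 2 recalls the algorithm and states the results. Section 3 constructs the hard linear programs, and Section 4 concludes. The two theorems are proved in the appendices.

As for notation, $a_i^T$ is row $i$ of $A$, $s:=Ax-\mathbf b$, and $S:=\operatorname{diag}(s)$. The solution set of (P) is $\mathcal F_P^*$ and its optimal value is $f^*$. Norms are Euclidean, $[v]_+:=\max\{v,0\}$ and $[v]_-:=\min\{v,0\}$. The *depth* of constraint $i$ is $D_i:=\log(1/s_i)$.

## 2 The Iteration and Its Complexity

### 2.1 Algorithm CR-MPC

The parameters are $\tau\in[0,1)$, $\omega,\kappa\in(0,1)$, $\nu\ge2$, $0<\underline\lambda<\lambda^{\max}$, $\bar E>0$, and a matrix $R\succeq0$ with $H+R\succ0$. For feasible $x$ and $\lambda\ge0$, let
$$E(x,\lambda):=\big\|\big(\nabla f(x)-A^T\lambda,\ \min\{s,\lambda\}\big)\big\|.$$
The value $\bar E$ is either fixed or equal to $E(x^0,\lambda^0)$. Given $x$ with $s>0$, and $\lambda>0$, an iteration of [10] is as follows.

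**Step 1.** Select a working set $Q$. Set $\varrho:=\min\{1,E(x,\lambda)/\bar E\}$, $W:=H+\varrho R$, and $M:=W+\sum_{i\in Q}(\lambda_i/s_i)a_ia_i^T$.

**Step 2 (predictor).** Set $d:=-M^{-1}\nabla f(x)$. Set $y_i:=-\lambda_ia_i^Td/s_i$ on $Q$, and $y_i:=0$ off $Q$. Let $\alpha^{\rm a}$ be the largest $\alpha\in[0,1]$ with $s+\alpha Ad\ge0$ and $\lambda_Q+\alpha(y-\lambda)_Q\ge0$.

**Step 3 (corrector).** Set $\sigma:=(1-\alpha^{\rm a})^3$ and $\mu:=s_Q^T\lambda_Q/|Q|$ (zero if $Q=\emptyset$). With $y^{\rm c}=0$ off $Q$, solve
$$Wd^{\rm c}=A^Ty^{\rm c},\qquad \lambda_ia_i^Td^{\rm c}+s_iy^{\rm c}_i=g_i:=\sigma\mu-s_iy_i(1-y_i/\lambda_i),\quad i\in Q. \tag{1}$$

**Step 4 (mixing).** Set $\gamma:=0$ if $Q=\emptyset$. Otherwise set $\gamma:=1$ if $d^{\rm c}=0$, and else
$$\gamma:=\min\{\gamma_1,\ \tau\|d\|/\|d^{\rm c}\|,\ \tau\|d\|/(\sigma\mu)\}, \tag{2}$$
omitting the last term if $\sigma=0$. Here $\gamma_1$ is the largest number in $[0,1]$ with $f(x)-f(x+d+\gamma_1d^{\rm c})\ge\omega(f(x)-f(x+d))$. Set $\Delta x:=d+\gamma d^{\rm c}$ and $\tilde y:=y+\gamma y^{\rm c}$.

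**Step 5 (step sizes).** Let $\bar\alpha_{\rm p}$ and $\bar\alpha_{\rm d}$ be the suprema of the $\alpha$ with $s+\alpha A\Delta x\ge0$ and with $\lambda_Q+\alpha(\tilde y-\lambda)_Q\ge0$, respectively. For $*\in\{{\rm p},{\rm d}\}$, set
$$\alpha_*:=\min\{1,\max\{\kappa\bar\alpha_*,\ \bar\alpha_*-\|\Delta x\|\}\}. \tag{3}$$

**Step 6 (updates).** Set $x^+:=x+\alpha_{\rm p}\Delta x$ and $\phi:=\min\{\underline\lambda,\|d\|^\nu+\|[y]_-\|^\nu\}$. For $i\in Q$, let $\lambda_i^+$ be the projection of $\lambda_i+\alpha_{\rm d}(\tilde y_i-\lambda_i)$ on $[\phi,\lambda^{\max}]$. For $i\notin Q$, project $\mu^+/s_i^+$ instead, where $\mu^+$ is $\mu$ evaluated at $(s_Q^+,\lambda_Q^+)$.

Arithmetic is exact and the stopping tolerance is zero. Note that $\Delta x=d$ when $\tau=0$.

### 2.2 Constraint-Selection Rules

Write $E_k:=E(x^k,\lambda^k)$. Any of the four rules of [10] may be used in Step 1, with fixed parameters.

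- *Rule R* takes $Q_k=\{i:s_i^k\le\delta_k\}$. Initially $\delta_0=\bar\delta$ and $E_{\min}=E_0$. Whenever $E_k\le\beta E_{\min}$, the threshold is multiplied by $\theta$ and $E_{\min}$ is reset to $E_k$. Here $0<\beta<\theta<1$.
- *Rule FFK* uses a fixed power of $E_k$ as the threshold.
- *Rule JOT* takes a set that includes the $n$ smallest slacks.
- *Rule All* takes every constraint.

### 2.3 Complexity Properties

The assumptions are those of [10], the second in the equivalent form noted there.

**Assumption 1.** (P) is strictly feasible, and $\mathcal F_P^*$ is nonempty and bounded.

**Assumption 2.** At each feasible point, the active rows of $A$ are linearly independent.

**Assumption 3.** The second-order sufficient condition holds at a solution, with strict complementarity.

An *instance* consists of rational $H,\mathbf c,A,\mathbf b,R,x^0,\lambda^0$ and $\varepsilon>0$, of total bit size $L$. Let $\mathcal N$ be the first $k$ with $f(x^k)-f^*\le\varepsilon$. Polynomials denoted by "poly" depend only on the scalar parameters and on the rule. The upper bounds are proved in Appendix A.

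**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $\tau\in[0,1)$, $\ \mathcal N\le2^{2^{2^{\operatorname{poly}(L)}}}$.*

*(ii) If $\tau>0$, then $\mathcal N\le2^{\operatorname{poly}(L)}$.*

*(iii) If the primal step in (3) is replaced by $\min\{1,\kappa\bar\alpha_{\rm p}\}$, then $\mathcal N\le2^{2^{\operatorname{poly}(L)}}$, even for $\tau=0$.*

The main result, proved in Appendix B, shows that all three exponentials in (i) are needed.

**Theorem 2.** *Let $\tau=0$, and fix the other scalar parameters and the rule arbitrarily. For every $p\ge1$ there is an instance with $H=0$, $n=2p+2$, $m=4p+3$, $R=\mathrm{Id}$, $\lambda^0=\mathbf 1$, $\varepsilon=1$ and $L\le\operatorname{poly}(p)$ on which*
$$\mathcal N\ge2^{2^{2^p}}.$$
*It satisfies Assumptions 1–3, and its optimal multipliers are less than $\lambda^{\max}$.*

These instances thus meet the hypotheses on the problem under which [10] proves global and q-quadratic convergence. The single exponential in Theorem 1(ii) is also needed, for an elementary reason.

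**Proposition 1.** *For every $\tau$, there are instances satisfying Assumptions 1–3 with $\mathcal N\ge2^{\Omega(L)}$.*

*Proof.* Minimize $-x$ subject to $x\le2^p$, with $x^0=0$ and $R=\lambda^0=\varepsilon=1$. While $s\ge1$, we have $E\ge\max\{|1-\lambda|,\min\{1,\lambda\}\}\ge1/2$. Hence $|\Delta x|\le2/\varrho$ is bounded independently of $p$. ∎

## 3 A Family of Hard Linear Programs

### 3.1 Interleaved Folding Chains

Set $h_l:=2^{p+1-l}$ and $\epsilon_0:=10^{-4p}/\lceil1/\underline\lambda\rceil$. The variables are a scalar $x_1$ and three *chains* $z_{b,l}$. Chains $b=0,1$ have levels $l=1,\dots,p$, and chain $2$ has the single level $l=1$. With the abbreviations
$$t:=100^{-p}x_1,\qquad z_{0,0}:=t,\qquad z_{1,0}:=t+1,\qquad z_{2,0}:=t+2^p,$$
the problem is
$$\begin{aligned}\text{minimize }\ &-t+\sum_{b,l}100^{-l}z_{b,l}\\ \text{subject to }\ &\frac{z_{b,l}\mp(z_{b,l-1}-h_l)}{3^l\epsilon_0}\ge0\ \ \text{for all }(b,l),\qquad\frac{2^p+\frac12-t}{\epsilon_0}\ge0.\end{aligned}\tag{P$_p$}$$

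Let $X(t)$ be the curve on which $z_{b,l}=|z_{b,l-1}-h_l|$ for all $(b,l)$. Along it, each $z_{b,l}$ is piecewise linear with slopes $\pm1$, so the slope of $f$ is within $3/99$ of $-1$. Further, $z_{b,l}=0$ exactly when $z_{b,0}=h_1\pm h_2\pm\dots\pm h_l$, that is, when $z_{b,0}$ is an odd multiple of $h_l$ in $(0,2^{p+1})$.

Hence at each integer $r\in\{0,\dots,2^p\}$ exactly one $z_{b,l}$ vanishes, and there are no other zeros on the feasible part of the curve. We say that this level, and its chain, *own* the vertex $v_r:=X(r)$. Chain 2 owns $v_0$, after which chains 1 and 0 alternate.

Let $J_r$ be the active set of the edge arriving at $v_r$; for $r=0$ this edge is a ray. It contains one constraint from each level. At $v_r$ both constraints of the owning level are active: an *entering* one $e\notin J_r$ and a *leaving* one $j\in J_r$. Thus $J_{r+1}=(J_r\cup\{e\})\setminus\{j\}$.

**Proposition 2.** *Problem* (P$_p$) *satisfies Assumptions 1–3, with optimal multipliers less than $\underline\lambda$. If level $(b,l)$ owns $v_r$ and $\bar y:=3^l\epsilon_0$, then the multiplier vector $\hat y$ of $v_r$ satisfies:*

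*(i) $\hat y_e$ and $-\hat y_j$ lie in $[0.45\bar y,\,0.55\bar y]$;*

*(ii) $100^{-p}\epsilon_0\le|\hat y_i|\le0.35\bar y$ for every other active $i$;*

*(iii) $\hat y_i>0$ for every active $i$ outside chain $b$;*

*(iv) $\hat\chi:=\|[\hat y]_-\|^\nu\le100^{-p}\epsilon_0/2$.*

*Proof.* Fix a feasible point. Link $z_{b,l}$ to its predecessor (to $t$ if $l=1$) when a constraint of level $(b,l)$ is active. Call a level with two active constraints an *anchor*, and likewise the bound on $t$ if it is active. In a component of the resulting forest, one row per link gives an independent set. Its null space is spanned by a vector with no zero entry, so one anchor preserves independence.

No component has two anchors. Within a chain, $z_{b,l}=0$ forces $z_{b,l'}=h_{l'}\ne0$ at all linked levels $l'>l$. Anchors linked through $t$ would place $t$ in two of the following disjoint sets: the positive even integers, the odd integers, $\{0\}$, and $\{2^p+\frac12\}$. This proves Assumption 2.

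Now drop the denominators in (P$_p$). Let $F_{b,l}$ and $G_{b,l}$ be the sum and the difference of the two multipliers of level $(b,l)$, with $G=0$ past the end of a chain. Let $G_0$ be the multiplier of the bound. Stationarity reads
$$F_{b,l}=100^{-l}+G_{b,l+1},\qquad G_0+\sum_bG_{b,1}=1. \tag{4}$$
At a level with one active constraint, the multiplier is $F_{b,l}$, and $|G_{b,l}|=|F_{b,l}|$. If this is the case at level $l$ and all later levels, then $F_{b,l}$ is within $100^{-l}/99$ of $100^{-l}$.

At $X(2^p+\frac12)$, all $n$ active constraints therefore have multipliers in $(0,2)$. This gives Assumption 3 and, after rescaling, the bound on the optimal multipliers. Strict feasibility is clear.

At $v_r$ the same estimate gives (iii), and also $|G_{b,1}-1|\le2/99$. By (4), $|G_{b,l'}|$ is then within $3/99$ of $1$ for all $l'\le l$, while $|F_{b,l}|\le1/99$. So the two multipliers $(F_{b,l}\pm G_{b,l})/2$ have opposite signs, and moduli within $2/99$ of $1/2$. The negative one belongs to $j$, because $f$ decreases along the next edge.

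Restoring the denominators multiplies the multipliers of level $l'$ by $3^{l'}\epsilon_0$, which yields (i) and (ii). Finally, $\hat\chi\le(p3^p\epsilon_0)^2$ gives (iv). ∎

The instance of Theorem 2 is the dilation
$$\text{minimize } B\mathbf c^Tx'\quad\text{subject to } BAx'\ge B^2\mathbf b \tag{5}$$
of (P$_p$), where $x'=Bx$. The starting point corresponds to the $x$ with $t=-K$ and $s_i=1/K$ for all $i\in J_0$. The integers $B$ and $K$ have $\operatorname{poly}(p)$ bits and are chosen in Appendix B.

### 3.2 Outline of the Mechanism

Informally, suppose the iterates reach $v_r$ with the owner's constraints at depth about $T$. Slacks with negative multipliers grow only geometrically, so the iterates stall for order $T$ iterations. Constraint $j$ grows fastest and is the one that leaves. Meanwhile, rule (3) drives the slacks with positive multipliers to zero superlinearly, to a depth of order $T^2$. These include the active constraints of the other chain, which owns the next vertex. The depth is thus squared $2^p$ times.

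For the correct constraint to leave next, all these depths must agree to leading order. The dilation ensures this. The distant starting point and chain 2 supply the initial depth.

## 4 Conclusion

The convergence theorems for CR-MPC do not distinguish $\tau=0$ from $\tau>0$, but the worst-case counts differ by two exponentials. Near a non-optimal stationary point, even a heavily damped corrector prevents the other slacks from falling far below the one that has to be released (Lemma 4).

The results concern exact arithmetic and do not conflict with the experiments in [10], which use $\tau=0.5$, normalized rows, and a lower bound of $10^{-14}$ on the slacks in $M$. We have determined the number of exponentials, and have not optimized the polynomials on top of them.

## Appendix

A *constant* is a positive number between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$ that does not depend on the iteration index. The letters $c,C$ denote constants, and $\lesssim$, $\asymp$ and $O(\cdot)$ hide them. In particular, "$\lesssim1$" means at most singly exponential.

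Write $\rho:=\|d\|$ and $\Delta s:=A\Delta x$. Steps 2–6 give $\lambda\lesssim1$, $\|\Delta x-d\|\le\tau\rho$, and
$$\nabla f(x)+Wd=A^Ty,\qquad\nabla f(x)+W\Delta x=A^T\tilde y,\qquad\|Sy\|\lesssim\rho. \tag{6}$$
Since $s_i^+\ge(1-\alpha_{\rm p}/\bar\alpha_{\rm p})s_i$, treating the cases $\bar\alpha_{\rm p}\ge2$ and $\bar\alpha_{\rm p}<2$ in (3) gives
$$s_i^+\ge\min\{\tfrac12,\ 1-\kappa,\ \tfrac12\|\Delta x\|\}\,s_i. \tag{7}$$

The next lemma is standard. It combines Hoffman's bound [8] with the size estimates of [15, Chapter 10].

**Lemma 1.** *For a rational system of linear equations and inequalities of polynomial size, there is a constant $C$ such that any point violating each relation by at most $\eta\le1/C$ is within $C\eta$ of a solution. If the system is solvable, it has a solution of polynomial size.*

Two consequences are used below. First, at a feasible $x$, the constraints with slack below a suitable constant $\delta'$ are simultaneously active at some feasible point. By Assumption 2 their rows are independent, so
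$$\|w\|\lesssim\|A^Tw\|+\|Sw\|\qquad\text{for all }w\in\mathbb R^m. \tag{8}$$
Second, for feasible $x$ and $\lambda\ge0$, apply Lemma 1 to the optimality conditions with the smaller of $s_i,\lambda_i$ required to vanish. This gives
$$\min\{1,\operatorname{dist}(x,\mathcal F_P^*)\}\lesssim E(x,\lambda). \tag{9}$$

**Lemma 2.** *Suppose $\operatorname{dist}(x^k,\mathcal F_P^*)\gtrsim1$ and $\|\nabla f(x^k)\|\lesssim1$ for all $k\le\bar k$. Then the following hold for $k\le\bar k$, with constants that do not otherwise depend on $x^0$.*

*(i) The eigenvalues of $W$ are $\asymp1$, and $Q\supseteq\{i:s_i\le\delta\}$ for a constant $\delta$.*

*(ii) $\rho\lesssim1$, $\|y\|\lesssim1$, $\rho+\|[y]_-\|\gtrsim1$, and $\lambda_i\asymp1$ for all $i$.*

*(iii) Let $\zeta:=0$ if $\Delta x=d$, and $\zeta:=\gamma\sigma\mu$ otherwise. For $i\in Q$, we have $\Delta s_i=\zeta/\lambda_i-u_is_i$ with $|u_i|\lesssim1$. If $y_i<0$, then $\lambda_iu_i\le y_i+O(\rho)$.*

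*(iv) $\alpha_{\rm p}\gtrsim1$, $\ s^+\gtrsim\rho s$, and $f(x)-f(x^+)\gtrsim\rho^2$.*

*Proof.* We have $E_0\lesssim1$, and $E_k\gtrsim1$ by (9). So $\varrho\gtrsim1$, and $\varrho(H+R)\preceq W\preceq H+R$. Rule R reduces its threshold only polynomially many times. Rule JOT includes the at most $n$ slacks below $\delta'$. The other two rules are immediate. This proves (i).

Hence $\rho\lesssim1$, and $\|y\|\lesssim1$ by (6) and (8). By (9) and (6),
$$1\lesssim E(x,[y]_+)\lesssim\rho+\sqrt\rho+\|[y]_-\|.$$
Thus $\phi\gtrsim1$, and (ii) follows.

If $\Delta x=d$, then (iii) holds with $u_i=y_i/\lambda_i$. Otherwise (1) gives the stated formula, with
$$\lambda_iu_i=\tilde y_i+\gamma y_i(1-y_i/\lambda_i).$$
Since $\zeta\le\tau\rho$, the formula also shows that $\|S\tilde y\|\lesssim\rho$. Then (6) and (8) give $\|\tilde y-y\|\lesssim\rho$, proving (iii).

By (i) and (iii), $\Delta s\ge-Cs$, so $\alpha_{\rm p}\gtrsim1$. The slack bound is (7). Finally, convexity and $\gamma\le\gamma_1$ give
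$$f(x)-f(x^+)\ge\alpha_{\rm p}\omega\big(f(x)-f(x+d)\big)\ge\tfrac12\alpha_{\rm p}\omega\,d^TMd\gtrsim\rho^2.\qquad∎$$

## A Proof of Theorem 1

Let $x^*$ be a solution of polynomial size. Every feasible $x$ with $f(x)\le f(x^0)$ satisfies $\nabla f(x^*)^T(x-x^*)\le C$ and $\|H(x-x^*)\|_\infty\le C$. Together with $Ax\ge\mathbf b$, these inequalities define a polyhedron of polynomial size, which is bounded by Assumption 1. Hence $\|x^k\|\lesssim1$, and Lemma 2 applies to all $k<\mathcal N$. Only these iterations are considered.

Call an iteration *short* if $\rho\le\eta$, for a sufficiently small constant $\eta$, and *long* otherwise. A *run* is a maximal interval of short iterations.

**Lemma 3.** *For each run there is an index $j$ such that, throughout the run, $y_j\le-c$, $s_j\lesssim\rho$, and $s_j^+\ge(1+c)s_j$. Moreover, if iteration $k$ is short, then $\rho_{k+1}\lesssim\rho_k^{1/4}$.*

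*Proof.* At a short iteration let $I:=\{i:s_i\le\sqrt\rho\}$. By (6), $y_i=O(\sqrt\rho)$ off $I$. By Lemma 1, $(x,y)$ is within $O(\sqrt\rho)$ of a solution $(\hat x,\hat y)$ of
$$H\hat x+\mathbf c=A^T\hat y,\qquad A\hat x\ge\mathbf b,\qquad A_I\hat x=\mathbf b_I,\qquad\hat y_i=0\ \ (i\notin I).$$
Two solutions satisfy $(\hat x-\hat x')^TH(\hat x-\hat x')=0$, hence $A^T\hat y=A^T\hat y'$, and hence $\hat y=\hat y'$. So $\hat y$ has polynomial size.

At consecutive short iterations, (6) and (8) give $\|y^{k+1}-y^k\|\lesssim\eta$. Distinct vectors of polynomial size are at distance $\gtrsim1$, so $\hat y$ is the same throughout the run. By Lemma 2(ii), it has a component $\hat y_j\le-c$. The claims on $j$ follow from (6) and Lemma 2(iii)–(iv).

For the last claim, note that $s_i^{k+1}\lesssim\sqrt{\rho_k}$ on $I$, so that $I\subseteq Q_{k+1}$. Let $d$ and $M$ belong to iteration $k+1$. Then $|a_i^Td|\lesssim\rho_k^{1/4}(d^TMd)^{1/2}$ on $I$, and
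$$d^TMd=-\nabla f(x^{k+1})^Td=-\hat y^TAd+O(\sqrt{\rho_k})\|d\|\lesssim\rho_k^{1/4}(d^TMd)^{1/2}.\qquad∎$$

The next lemma is the only place where $\tau>0$ is used.

**Lemma 4.** *If $\tau>0$, then $s_i^+\gtrsim\rho s_j$ for all $i$ at every short iteration, with $j$ as in Lemma 3.*

*Proof.* For $i\notin Q$ this follows from Lemma 2(i) and (iv), so let $i\in Q$.

Since $\alpha^{\rm a}\le\lambda_j/(\lambda_j+|y_j|)$, we have $\sigma\gtrsim1$. Hence $\sigma\mu\asymp\max_{i'\in Q}s_{i'}\ge s_j$, and $\|g\|\lesssim\sigma\mu\lesssim1$. From (1) and (8),
$$\|y^{\rm c}\|\lesssim\|d^{\rm c}\|+\|g\|,\qquad(d^{\rm c})^TWd^{\rm c}=\sum_{i'\in Q}\frac{y^{\rm c}_{i'}(g_{i'}-s_{i'}y^{\rm c}_{i'})}{\lambda_{i'}}\lesssim\|y^{\rm c}\|\,\|g\|.$$
Therefore $\|d^{\rm c}\|+\|y^{\rm c}\|\lesssim\sigma\mu$.

If $d^{\rm c}=0$, then (1) gives $s_i\gtrsim\sigma\mu\gtrsim s_j$, and Lemma 2(iv) concludes.

Suppose $d^{\rm c}\ne0$. For $\gamma'\in[0,1]$, adding $\gamma'd^{\rm c}$ to $x+d$ changes $f$ by $O(\gamma'\sigma\mu)$, whereas
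$$f(x)-f(x+d)\ge\tfrac12d^TMd\ge s_jy_j^2/(2\lambda_j)\gtrsim s_j.$$
So $\gamma_1\sigma\mu\gtrsim s_j$. Multiplied by $\sigma\mu$, the other two terms in (2) are $\gtrsim\tau\rho\gtrsim s_j$. Thus $\zeta\gtrsim s_j$.

If $s_i\le c\zeta$ with $c$ small, Lemma 2(iii)–(iv) gives $s_i^+\gtrsim\zeta$. Otherwise $s_i^+\gtrsim\rho s_i\gtrsim\rho\zeta$. ∎

**Proof of Theorem 1.** Let $\bar D:=\max\{1,\max_iD_i\}$. By Lemma 2(iv), there are $O(1)$ long iterations, each of which increases $\bar D$ by $O(1)$. Hence there are $O(1)$ runs.

Consider a run that starts with $\bar D=T$. By Lemma 3 it has length $O(T)$, and $\rho\gtrsim s_j\ge e^{-T}$ throughout. By (7), it ends with $\bar D=O(T^2)$. Squaring $2^{\operatorname{poly}(L)}$ times gives (i).

Let $\tau>0$, and suppose the run is followed by a long iteration. By Lemma 3, $\rho\gtrsim\eta^4$ at its last iteration. By Lemma 4, it ends with $\bar D\le T+O(1)$. So every run starts with $\bar D=O(1)$ and has length $O(1)$, which gives (ii).

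With the step in (iii), Lemmas 2 and 3 are unchanged and $s^+\ge(1-\kappa)s$. The run then ends with $\bar D=O(T)$, which gives (iii). ∎

## B Proof of Theorem 2

Here $\tau=0$, and constants lie between $2^{-\operatorname{poly}(p)}$ and $2^{\operatorname{poly}(p)}$. They are uniform over the vertices and never depend on $K$. A constant is *basic* if it does not depend on $B$ either. We choose $B$ large compared with the basic constants, then the remaining constants, and $K$ last.

We express the iteration on (5) in the variables of (P$_p$). The formulas for $M,d,y,d^{\rm c},y^{\rm c}$ are unchanged. The values of $\varrho$ and $Q$ are computed from (5). In (3), (7) and $\phi$, the norm $\rho=\|d\|$ is replaced by
$$\xi:=B\rho.$$
With $u_i:=-a_i^Td/s_i$, we have $s_i^+=(1-\alpha_{\rm p}u_i)s_i$ for all $i$, and $u_i=y_i/\lambda_i$ on $Q$.

Fix a small basic constant $\eta_0$. An iterate is *on track* if, for some $r\le2^p$, $s_i\le\eta_0$ for all $i\in J_r$. By Lemma 1 it is then close to the corresponding edge, and so at distance $\gtrsim1$ from the solution. Thus Lemma 2 applies as long as all iterates are on track. In particular, $|u_i|\lesssim1$ for all $i$.

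**Lemma 5.** *Suppose $\rho\le\eta_0$ and $s_i\le\eta_0$ on $J_r$. Then there is an endpoint $v$ of that edge, with multiplier vector $\hat y$, such that $\|x-v\|+\|y-\hat y\|\lesssim\rho$, with a basic constant.*

*Proof.* Let $w$ be the unit direction of the edge, so that $|\mathbf c^Tw|\gtrsim1$. Multiplying $\mathbf c+\varrho d=A^Ty$ by $w$ shows that $|y_i|\gtrsim1$ for some $i\notin J_r$. Then $s_i\lesssim\rho$ by (6). By Lemma 1, $x$ is within $O(\eta_0)$ of an endpoint $v$ with active set $I=J_r\cup\{i\}$.

Off $I$ the slacks are $\gtrsim1$, so the components of $y$ are $O(\rho)$ there. Hence $A_I^T(y-\hat y)_I=O(\rho)$, and $y-\hat y=O(\rho)$. By Proposition 2 and (6), $s_I=O(\rho)$. ∎

Call an iteration *deep* if $\rho\le\eta_1$, where the constant $\eta_1\le\epsilon_0/B$ is fixed below. Suppose all iterates up to a deep iteration are on track. Let $v$ be the vertex that Lemma 5 assigns to this iteration. Let $I$ be its active set, split into $I_+$ and $I_-$ by the sign of $\hat y$, and let $e,j,\bar y,\hat\chi$ be as in Proposition 2.

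The *stall* at $v$ is the maximal interval of iterations that contains the deep one and on which $\xi^\nu\le\bar y$. Its steps have length at most $1/B$. Applying Lemma 5 inductively, forward and backward, shows that throughout the stall
$$\|x-v\|+\|y-\hat y\|\lesssim\xi/B\le1/B, \tag{10}$$
with a basic constant. In particular, $I\subseteq Q$, and the iterates remain on track.

**Lemma 6.** *There is a constant $c_*$ such that, for every sufficiently small constant $\eta_1$, the following holds with a suitable constant $D_*$. If a stall starts with depths $D_i\ge D_*$ on $I\setminus\{e\}$, then it has finite length $N$, and its final slacks $s_i'$ and depths $D_i'$ satisfy:*

*(i) $\max_{i\in I_-}s_i'\ge c_*$;*

*(ii) $D_i'=D_i-\psi_iN+O(1)$ for $i\in I_-$, where $\psi_i:=\log(1+|\hat y_i|/\hat\chi)$;*

*(iii) $D_i'=D_i+T+O(N)$ for $i\in I_+$, where $T\gtrsim N^2$ does not depend on $i$.*

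*Proof.* Number the iterations of the stall from $0$. All constants in this proof are basic, except $D_*$ and those in the proof of Claim (i).

*The dual update.* The iteration preceding the stall has $\phi\ge\bar y$, so the stall starts with $\lambda\ge\bar y\mathbf 1$. Within the stall, (10) gives
$$\hat\chi/2\le\phi_k\le2\bar y,\qquad\phi_k=\hat\chi+O(\xi_k).$$
Hence $\lambda_i\asymp1$ for all $i$.

Also $d^{\rm c}\ne0$. Otherwise (1) and (8) would give $\sigma\mu/s_j+|y_j|\le y_j^{\rm c}\lesssim\sigma\mu+\rho$, which is impossible because $s_j,\rho\lesssim1/B$. So $\gamma=0$. Writing $\alpha_k$ for the dual step, we obtain
$$\lambda_i^{k+1}=\max\{(1-\alpha_k)\lambda_i^k+\alpha_ky_i^k,\ \phi_k\},\qquad i\in I. \tag{11}$$
Since $y$ is bounded and $y_j\le-c$, rule (3) gives $c\le\alpha_k\le1-c$. Define
$$\pi_k:=\prod_{k'<k}(1-\alpha_{k'}),\qquad Z_k:=\pi_k\sum_{k'<k}\frac{\alpha_{k'}\xi_{k'}}{\pi_{k'+1}},\qquad\Gamma_k:=\max_{i\in I}\big|\lambda_i^k-\max\{\hat y_i,\hat\chi\}\big|.$$
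The weights $\alpha_k/\pi_{k+1}=1/\pi_{k+1}-1/\pi_k$ telescope, so $Z_k\le1$. By Proposition 2(iv), $\hat y_i\ge\hat\chi$ on $I_+$.

From (10) and (11), $\Gamma_{k+1}\le(1-\alpha_k)\Gamma_k+C\alpha_k\xi_k$. Iterating this, and iterating (11) with $\phi_k$ dropped, gives
$$\Gamma_k\lesssim\pi_k+Z_k,\qquad\lambda_i^k-\hat y_i\ge0.45\,\bar y\,\pi_k-CZ_k/B\quad(i\in I_+). \tag{12}$$

*The slacks.* On $I$, $|u_i|\asymp1$ and $u_i$ has the sign of $\hat y_i$. Off $I$, $u_i=O(1/B)$. By (10) and (12), $u_i\le2$ for all $i$, so $\alpha_{\rm p}\ge\kappa/2$. Put
$$U_k:=B\sum_{i\in I_+}s_i^k,\qquad V_k:=B\sum_{i\in I_-}s_i^k.$$
Then $\xi_k\asymp U_k+V_k$. Moreover $U_{k+1}\le qU_k$ and $V_k\le qV_{k+1}$, for some $q\in[\frac12,1)$ with $1-q\gtrsim1$. Hence $N$ is finite and $\xi_k\lesssim q^k+q^{N-k}$. After increasing $q$, (12) gives
$$\pi_k+\Gamma_k+\xi_k\lesssim q^k+q^{N-k}. \tag{13}$$

*Claim (i).* By maximality of the stall, $\rho_N>\epsilon_0/B$. By Lemma 2, $\rho_N\lesssim\max_{i\in I}s_i^N$. So this maximum is at least a constant $c_*$, independent of $\eta_1$. The slacks in $I_+$ are $O(\eta_1)$ from the deep iteration on. This proves (i) for small $\eta_1$.

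A slack grows by at most a constant factor per iteration. By increasing $D_*$, we may therefore assume that $N$ exceeds any given constant.

*Claim (ii).* We have $u_i=1+O(\Gamma_k+\xi_k)$ on $I_+$, and $u_i=\hat y_i/\hat\chi+O(\Gamma_k+\xi_k)$ on $I_-$. By (3), $\alpha_{\rm p}=1-O(\Gamma_k+\xi_k)$. Therefore
$$\frac{s_i^{k+1}}{s_i^k}=\begin{cases}O(\Gamma_k+\xi_k),&i\in I_+,\\ 1+|\hat y_i|/\hat\chi+O(\Gamma_k+\xi_k),&i\in I_-.\end{cases}\tag{14}$$
The ratios on $I_-$ are at least 1. Taking logarithms and summing with (13) gives (ii).

*A summability bound.* We next show that
$$\sum_{k<N}\alpha_kU_k/\pi_{k+1}\lesssim1. \tag{15}$$
The point is that the bound is singly exponential and independent of $B$.

By (11), $\lambda_e^k\le2\bar y+\pi_k\lambda^{\max}$. Let $k_1$ be the first $k$ with $\pi_k\le\bar y/\lambda^{\max}$, so that $\pi_{k_1}\gtrsim1$. From $k_1$ on, $u_e\ge1/8$. So each iteration multiplies $s_e$ by at most $1-\kappa/16$, a factor independent of $p$.

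Let $c_1$ be a small basic constant. For $k\le N/2$, the other slacks contribute $O(Be^{-D_*}+q^{N/2})$ to $U_k+V_k$, which is negligible compared with $c_1$ when $D_*$ is large. So $\xi_k\le c_1$ on $[k_2,N/2]$, where $k_2-k_1\le\operatorname{poly}(p)$ independently of $B$. A polynomial power of a constant is a constant, and hence $\pi_{k_2}\gtrsim1$.

Let $k_3$ be the first $k$ with $\pi_k\le c_1\pi_{k_2}$. Then $\pi_{k_3}\gtrsim1$ and $k_3=O(1)$, so we may assume $k_3<N/2$. On $[k_3,N/2]$, the recursion for $\Gamma$ gives $\Gamma_k\lesssim\pi_k/\pi_{k_2}+c_1\lesssim c_1$. For $c_1$ small, (14) then shows that $U_k/\pi_k$ at least halves at each of these iterations.

Now split the sum (15) into three parts.

- The terms with $k<k_3$ sum to at most $U_0/\pi_{k_3}\lesssim1$, by telescoping.
- The terms with $k_3\le k\le N/2$ are bounded by a geometric series with sum $O(1)$.
- For $k>N/2$, (13) and (14) give $U_k\le U_{\lfloor N/2\rfloor}\le C^Nq^{N^2/10}$, while $\pi_{k+1}\ge c^N$. These terms sum to at most 1 for $N$ large.

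This proves (15).

*Claim (iii).* In $Z_k$, the contribution of $U$ is $O(\pi_k)$ by (15). That of $V$ is $O(V_k)=O(\xi_k)$, since $V$ increases. So $Z_k\lesssim\pi_k+\xi_k$. By (12) and (14), $s_i^{k+1}/s_i^k\lesssim\pi_k+\xi_k$ on $I_+$.

Conversely, for $B$ large, (10) and (12) give $\lambda_i^k-y_i^k\ge0.4\,\bar y\,\pi_k-\xi_k$ on $I_+$. If $\xi_k\le0.2\,\bar y\,\pi_k$, then
$$s_i^{k+1}/s_i^k\ge1-u_i=(\lambda_i^k-y_i^k)/\lambda_i^k\gtrsim\pi_k+\xi_k.$$
Otherwise the same lower bound follows from (7). Thus (iii) holds with $T:=-\sum_{k<N}\log(\pi_k+\xi_k)$, and $T\gtrsim N^2$ by (13). ∎

The next lemma shows that a starting point of polynomial size produces exponential depth.

**Lemma 7.** *There is a constant $C_0$ such that, for all large $K$, the iterates stay on track along $J_0$ up to an iteration $n_0$ at which $-C_0<t\le-1$ and $D_i\asymp n_0\gtrsim K$ for all $i\in J_0$.*

*Proof.* Suppose $t\le-C_0$ and $s_i\le1/K$ on $J_0$, with $K\ge C_0$. The other slacks are then $\gtrsim C_0$. By Lemma 2 and (6), $A_{J_0}d=O(1/C_0)$, and $y_i=O(1/C_0)$ off $J_0$. These hidden constants do not depend on $C_0$.

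The null space of $A_{J_0}$ is spanned by $w=(100^p,-1,\dots,-1)$, and $1\le|\mathbf c^Tw|\le1.04$. Projecting $\mathbf c+\varrho d=A^Ty$ on $w$ gives
$$\varrho d=-(\mathbf c^Tw)\,w/\|w\|^2+O(1/C_0).$$
Take $C_0$ large. Then $\rho\gtrsim1$. Also, the first equation in (4) holds for $y_{J_0}$ (with denominators dropped) up to an error of at most $2\cdot100^{-2p}\le0.02\cdot100^{-l}$. Back-substitution gives $F_{b,l}\ge100^{-l}/2$, so $y_i\gtrsim1$ on $J_0$.

By Lemma 2(iv), $c\le s_i^+/s_i\le1-c$ on $J_0$, so the assumption on the slacks persists. Each such iteration decreases $f$ by $\gtrsim1$ and changes $t$ by $O(1)$. Hence $t$ first exceeds $-C_0$ at a finite iteration $n_0\gtrsim K$, and the claims follow. ∎

**Proof of Theorem 2.** Fix $\eta_1$ as in Lemma 6, and so small that $|f(x)-f(v)|<\epsilon_0c_*/2$ at any deep iteration near $v$. Take $D_*\ge\log(1/\eta_0)$.

We have $f(x^{n_0})-f^*\lesssim1$. By Lemma 2, as long as the iterates stay on track, only $O(1)$ iterations after $n_0$ are not deep. Together they change each depth by at most a constant $C_1$. By Proposition 2, there is a constant $c_2<1/4$ such that, at every $v_r$,
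$$\psi_i\le(1-4c_2)\psi_j\qquad\text{for all }i\in I_-\setminus\{j\}.$$

For $r=0,\dots,2^p$, we construct an iteration $n_r$ and a number $T_r\ge T_0$ such that all iterates up to $n_r$ are on track and, at iteration $n_r$:

- (a) $t\le r-\frac12$, and if $r\ge1$ then $f\le f(v_{r-1})-\epsilon_0c_*/2$;
- (b) $D_i\ge D_*+C_1$ on $J_r$, and $D_i\le C_2T_r$ for all $i$;
- (c) $|D_i-T_r|\le c_2T_r$ for every $i$ with a negative multiplier at $v_r$.

The vertex $v_0$ has a single negative multiplier. Let $T_0$ be the depth of that constraint at iteration $n_0$. Lemma 7 gives (a)–(c) for $r=0$, with a suitable constant $C_2\ge2$. Since $T_0\gtrsim K$, some $K$ with $\operatorname{poly}(p)$ bits makes $T_0$ exceed every constant required below.

Assume (a)–(c) for $r$. By (b), the iterates stay on track along $J_r$ until the next deep iteration, which must therefore occur. By Lemma 5, (a) and monotonicity of $f$, its vertex is $v_r$. By (a), its stall starts after $n_r$. The initial depths of the stall are thus within $C_1$ of those at $n_r$, and Lemma 6 applies. Let $N_r$ be the length of the stall, and $n_{r+1}$ the first iteration after it.

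Since $D_j'\ge0$, Lemma 6(ii) gives $\psi_jN_r\le(1+c_2)T_r+O(1)$. Hence, for $i\in I_-\setminus\{j\}$,
$$D_i'\ge(1-c_2)T_r-(1-4c_2)(1+c_2)T_r-O(1)\ge c_2T_r. \tag{16}$$
So Lemma 6(i) can only be satisfied by $j$. Consequently $s_j'\ge c_*$ and $N_r\asymp T_r$. Let $T_{r+1}$ be the number $T$ of Lemma 6(iii). Then
$$T_{r+1}\gtrsim T_r^2,\qquad D_i'=T_{r+1}+O(T_r)\quad(i\in I_+). \tag{17}$$

We verify the three properties for $r+1$, when $r<2^p$. Property (b) follows from (16), (17), and $D_i'=O(1)$ for the remaining $i$. Property (a) follows from (10) and the identity $f(x)-f(v_r)=\sum_{i\in I}\hat y_is_i$, in which the term $j$ is at most $-\epsilon_0c_*$ and the others are negligible. For (c), the constraints with negative multipliers at $v_{r+1}$ lie in $J_{r+1}$ and belong to the chain owning $v_{r+1}$. That chain does not own $v_r$, so they lie in $I_+$ by Proposition 2(iii), and (17) applies.

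Finally, choose a constant $c$ with $T_{r+1}\ge cT_r^2$ and $N_r\ge cT_r$ for all $r$, and take $cT_0\ge2$. Then $N_r\ge cT_r\ge2^{2^r}$. At the end of the stall at $v_{2^p}$, the iterate is within $O(1/B)$ of that vertex, so the objective gap in (5) is at least $B^2/4>1$. Since $f$ decreases monotonically,
$$\mathcal N\ge N_{2^p}\ge2^{2^{2^p}}.$$
The dilation preserves the multipliers and Assumptions 1–3, so Proposition 2 gives the remaining claims. ∎
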